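\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\calA{\mathcal{A}}
\def\calE{\mathcal{E}}
\def\calF{\mathcal{F}}
\def\calS{\mathcal{S}}
\def\bfx{\boldsymbol{x}}
\def\one{\mathbf{1}}
\def\negl{\mathrm{negl}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
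\DeclareMathOperator{\Id}{Id}

\title{One-bit Bernstein polynomials in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"unt\"urk and Li showed that $\pm1$ combinations of tensor product Bernstein polynomials, which one-bit neural networks compute exactly, approximate smooth functions as the order grows in a fixed dimension. This paper asks what happens when the order is one and the dimension $d$ grows. For multilinear $f$ on $[0,1]^d$ with $\|f\|_\infty\le\mu<1$, we prove that the worst-case uniform error on the central cube of side $\rho$ is $\kappa^{d+o(d)}$, where $\kappa=\sqrt{\rho^2+1/4}$ for $\rho\le 1/2$ and $\kappa=\sqrt\rho$ for $\rho\ge1/2$. At $\mu=1$ the base jumps to $(1+\rho)/2$. The main step is an exact rounding theorem: a function on $\{0,1\}^d$ with values in $[1/d,1-1/d]$ and integer moments up to degree $d/2-5\sqrt{d\log d}$ shares these moments with a Boolean function. This degree is optimal apart from the constant $5$.
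\end{abstract}

\section{Introduction}

\subsection{Motivation}

G\"unt\"urk and Li \cite{GL} build one-bit neural networks from $\pm1$ combinations of the $(n+1)^d$ Bernstein polynomials of order $n$ on $[0,1]^d$. They also explain why signs can suffice. In one variable these polynomials have numerical rank about $\sqrt n$, so the basis behaves like a redundant system \cite{GL1}.

Their estimates let $n\to\infty$ with $d$ fixed, and they use the redundancy of a single coordinate. However, redundancy multiplies under tensor products, and in learning problems the large parameter is often the dimension. This suggests a question. Can the dimension take over the role of the order, and if so, how accurate are the one-bit polynomials of order $n=1$ when $d$ is large? We determine the exact exponential rate.

\subsection{One-bit multilinear polynomials}

Let $G=\{0,1\}^d$ and $N=2^d$. For $k\in G$ and $a\in\R^G$, put
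$$
p_k(\bfx):=\prod_{\ell=1}^d x_\ell^{k_\ell}(1-x_\ell)^{1-k_\ell},
\qquad
f_a:=\sum_{k\in G}a_kp_k .
$$
Every multilinear polynomial has this form. Its coefficients are its values at the vertices, so $\|f_a\|_{L^\infty([0,1]^d)}=\|a\|_\infty$. A one-bit polynomial equals $\pm1$ at every vertex, so as in \cite{GL}, uniform errors are measured away from the boundary.

\begin{definition}
For $\rho\in(0,1)$ and $\mu\in(0,1]$, let $\Omega_\rho:=[\frac{1-\rho}2,\frac{1+\rho}2]^d$ and
$$
\calE_d(\rho,\mu):=\sup_{\|a\|_\infty\le\mu}\ \min_{\sigma\in\{\pm1\}^G}\ \|f_a-f_\sigma\|_{L^\infty(\Omega_\rho)} .
$$
\end{definition}

\subsection{The challenge: noise shaping with two samples per direction}

The directional $\Sigma\Delta$ quantizer of \cite{GL} applies a rule from \cite{DD,Gun} to every line in one coordinate direction. Here a line has two points. For the input $a=0$, the output polynomial is $\pm1$ or $\pm(1-2x_\ell)$, and the error is at least $\rho$.

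General rounding methods do better. Up to powers of $d$, independent random rounding gives the error $(\frac{1+\rho^2}{2})^{d/2}$, and Banaszczyk's vector balancing method \cite{Ban,BDGL} gives $(\frac{1+\rho}2)^d$. Both work equally well for $\mu=1$, and we will see that the second rate is optimal in that case. Any exponential improvement must therefore use the gap between $\mu$ and $1$, as high order $\Sigma\Delta$ does, although there is no long direction in which to run a feedback filter.

\subsection{Main contributions}

Throughout the paper, $h:=\sqrt{d\log d}$. The first theorem answers our question, and shows that the answer changes form at $\rho=1/2$.

\begin{thmx}\label{thm:A}
Fix $\rho,\mu\in(0,1)$. The following hold for all sufficiently large $d$.
\begin{itemize}
\item If $\rho<1/2$, then
$\ d^{-1/2}(\rho^2+\frac14)^{d/2}\lesssim\calE_d(\rho,\mu)\lesssim d^{1/2}(\rho^2+\frac14)^{d/2}$.
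\item If $\rho\ge1/2$, then
$\ \rho^{d/2-h/5}\le\calE_d(\rho,\mu)\le\rho^{d/2-6h}$.
\end{itemize}
\end{thmx}

The base of the exponential does not depend on $\mu<1$. The second theorem shows that it is strictly larger at $\mu=1$, for every $\rho$.

\begin{thmx}\label{thm:B}
For $\rho\in(0,1)$ and all sufficiently large $d$,
$$
d^{-5/2}\Big(\frac{1+\rho}2\Big)^d\lesssim\calE_d(\rho,1)\lesssim d^{1/2}\Big(\frac{1+\rho}2\Big)^d .
$$
\end{thmx}

For $\rho\ge1/2$, the bases for independent rounding, optimal rounding with $\mu=1$, and optimal rounding with $\mu<1$ are thus the quadratic, arithmetic and geometric means of $1$ and $\rho$.

For $S\subseteq\{1,\dots,d\}$, let $m_S(k):=\prod_{\ell\in S}k_\ell$. We call $\<b,m_S\>=\sum_kb_km_S(k)$ a moment of $b\in\R^G$ of degree $|S|$, and we say that $b$ is \emph{$r$-integral} if its moments of degree at most $r$ are integers. The upper bounds in Theorem \ref{thm:A} come from the splitting
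$$
f_a-f_\sigma=\underbrace{f_a-f_{2b-1}}_{\text{rounding error}}+\underbrace{f_{2b-1}-f_\sigma}_{\text{quantization error}},
$$
where $b$ is an $r$-integral vector close to $(1+a)/2$. The third theorem removes all frequencies of degree at most $r$ from the second term.

\begin{thmx}\label{thm:C}
The following hold for all sufficiently large $d$.
\begin{enumerate}[(a)]
\item Let $0\le r\le d/2-5h$, and let $b\in[1/d,1-1/d]^G$ be $r$-integral. Then there is $\xi\in\{0,1\}^G$ with
$$
\<\xi,m_S\>=\<b,m_S\>\quad\text{for all }|S|\le r .
$$
Given any $N$ vectors $g\in\R^G$, we can also ensure that $|\<g,\xi-b\>|\le2d^8\|g\|_2$ for each of them.
\item For $r=\lfloor d/2-h/8\rfloor$, there is an $r$-integral $b\in[1/8,7/8]^G$ whose moments of degree at most $r$ are not those of any $\xi\in\{0,1\}^G$.
\end{enumerate}
\end{thmx}

\subsection{Why half the dimension? Other contributions}

Once the Fourier coefficients of lower degree are fixed, a coefficient of degree $j$ of an integer vector can only move in steps of $2^{j-d}$. Independent rounding perturbs every coefficient by about $2^{-d/2}$. These two scales meet at $j=d/2$. If the finer one were attained at all degrees simultaneously, the squared error would be about
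$$
\sum_{j=0}^d\binom dj\rho^{2j}\min(4^{j-d},2^{-d}).
$$
The largest term has $j\approx4\rho^2d/(1+4\rho^2)$ when $\rho<1/2$, and $j\approx d/2$ otherwise. This heuristic predicts both rates in Theorem \ref{thm:A}. We attain them through three properties.

\begin{enumerate}
\item[($P_1$)] Rounding. A small perturbation makes any vector $r$-integral (Proposition \ref{prop:round}).
\item[($P_2$)] Restriction. The cube splits into polynomially many parts, each of which realizes all integer moment vectors, with fibers that are fine lattices (Proposition \ref{prop:partition}).
\item[($P_3$)] Mixing. There is a Markov chain on moment vectors that adds $0$ or $1$ at each vertex of one part per step, carries discrete Gaussians to discrete Gaussians, and forgets its starting point (Lemma \ref{lem:sweep}). Two such chains can be joined to hit a prescribed target exactly.
\end{enumerate}

\subsection{Additional related work}

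We know of no earlier study of $\calE_d$. The upper bound in Theorem \ref{thm:B} is a routine application of the factorization method in discrepancy theory \cite{MNT}.

For constant $b$, Theorem \ref{thm:C} concerns correlation-immune functions, or equivalently orthogonal arrays without repeated rows. Canfield, Gao, Greenhill, McKay and Robinson \cite{CGGMR} count these for $r\le cd/\log d$. The closest earlier result is that of Kuperberg, Lovett and Peled \cite{KLP}, which reaches $r\le cd$ for a small constant $c$ and allows small displacements of the moments. It requires $N$ to exceed the sixth power of the number of constraints. See \cite{BH} for another general framework. These works prove local limit theorems and so also count solutions. We prove only existence, but for arbitrary $b$ and for as many as $N/\mathrm{polylog}\,N$ constraints. Chen \cite{Chen} found a threshold near $d/2$ for a different property, namely that a random Boolean function is determined by its low degree coefficients.

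Our proof relies on the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS}. It borrows the smoothing and convolution of discrete Gaussians from \cite{MR,Pei}, and the use of submodular determinants from \cite{Gra}. Walks that preserve a Gaussian law were used for vector balancing by Liu, Sah and Sawhney \cite{LSS}. The averaging over a transitive group in the appendix is in the spirit of \cite{KKM}.

\subsection{Organization}

Section \ref{sec:round} treats ($P_1$). Section \ref{sec:quan} treats ($P_3$) and proves Theorem \ref{thm:C}(a), with the proof of ($P_2$) deferred to Appendix \ref{sec:app}. Section \ref{sec:lower} gives the lower bounds and completes the proofs of the main theorems. Section \ref{sec:final} contains final remarks.

\subsection{Basic notation}

Logarithms are natural unless marked otherwise, and $d$ is always sufficiently large. The constant $c>0$ and those implied by $\lesssim$ are absolute. Inner products and $\|\cdot\|_2$ on $\R^G$ use counting measure, and $e_k$ is a standard basis vector. For $B\subseteq G$, we identify $\R^B$ and $\Z^B$ with vectors supported in $B$, and $\one_B$ is the coordinate projection onto $\R^B$. A lattice need not have full rank. Its determinant and its dual $L^*$ are taken in its span, and $\det\{0\}=1$.

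A quantity is \emph{negligible}, written $\negl$, if it is $O(N^{-A})$ for every $A$, uniformly in all other parameters. For probability laws, $\nu\approx\nu'$ means that $d\nu/d\nu'=1+\negl$ uniformly. Mutual information is denoted by $I(\cdot\,;\cdot)$, and $Z\to X\to X'$ indicates a Markov chain.

\section{Rounding error}\label{sec:round}

This section translates the problem to the discrete cube and estimates the cost of making the moments integers.

\subsection{Background on the discrete cube}

Let $\chi_S(k):=(-1)^{\sum_{\ell\in S}k_\ell}$ and $\hat a(S):=\<a,\chi_S\>/N$. The noise operator is defined by $T_\rho\chi_S=\rho^{|S|}\chi_S$. We have $f_{\chi_S}(\bfx)=\prod_{\ell\in S}(1-2x_\ell)$, and a multilinear function attains its largest modulus on a box at a vertex. Therefore
\begin{equation}\label{eq:norm}
\|f_a\|_{L^\infty(\Omega_\rho)}=\|T_\rho a\|_\infty\ \ge\ \|a\|_{(\rho)}:=\Big(\sum_S\rho^{2|S|}\hat a(S)^2\Big)^{1/2}.
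\end{equation}

Let $V=V_r$ be the span of the $\chi_S$ with $|S|\le r$, which is also the span of the corresponding $m_S$. Let $M=M_r$ be its dimension, let $P$ be the orthogonal projection onto it, and let $\Lambda:=P\Z^G$. The values of these $m_S$ at the vertices with at most $r$ ones form a unitriangular matrix. Hence every integer moment vector is attained in $\Z^G$, and $b$ is $r$-integral if and only if $Pb\in\Lambda$. Finally, the vectors $\psi_S:=(-2)^{|S|}\chi_S/N$ satisfy
\begin{equation}\label{eq:tri}
\<\psi_S,m_S\>=1,\qquad \<\psi_S,m_{S'}\>=0\quad\text{unless }S\subseteq S'.
\end{equation}

\subsection{Rounding the moments}

We use a randomized form of nearest plane rounding \cite{Bab}.

\begin{proposition}\label{prop:round}
For $b\in\R^G$, $0\le r\le d/2$ and $\rho\in(0,1)$, there is $v\in V_r$ such that $b+v$ is $r$-integral and
$$
\|v\|_\infty\le2\sqrt d\,2^{r-d/2},\qquad
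\|T_\rho v\|_\infty\le2\sqrt d\cdot
\begin{cases}(\rho^2+\frac14)^{d/2}&\text{if }\rho<1/2,\\ \rho^r&\text{if }\rho\ge1/2.\end{cases}
$$
\end{proposition}

\begin{proof}
Go through the sets with $|S|\le r$ in order of increasing size. At $S$, add $t_S\psi_S$ to the current vector, where $t_S\in[-1,1]$ is random, has conditional mean zero, and moves the moment at $S$ to a neighboring integer. By \eqref{eq:tri}, earlier moments do not change. Put $v=\sum t_S\psi_S$. By Azuma's inequality, with probability at least $1-4Ne^{-2d}>0$,
$$
\|T_\tau v\|_\infty\le\frac{2\sqrt d}{N}\Big(\sum_{|S|\le r}(2\tau)^{2|S|}\Big)^{1/2}\quad\text{for both }\tau=1\text{ and }\tau=\rho .
$$
The sum is at most $(1+4\tau^2)^d$, and for $\tau\ge1/2$ it is also at most $N(2\tau)^{2r}$.
\end{proof}

\section{Quantization error}\label{sec:quan}

We now prove Theorem \ref{thm:C}(a). In this section and in the appendix, $r\le d/2-5h$, so that $M\le Nd^{-50}$ by Hoeffding's inequality. We fix
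$$
p:=\frac1{2d^{14}},\qquad\omega:=d^2,\qquad K_B:=\Z^B\cap V^\perp\quad(B\subseteq G).
$$

\subsection{Background on lattices and information}

We use the following known facts.
\begin{enumerate}
\item[(F1)] If all sublattices of a lattice $L\subset\R^N$ have determinant at least $1$, then $\sum_{z\in L\setminus\{0\}}e^{-\pi t^2\|z\|_2^2}\le\frac12$ for $t=10(\log N+2)$. This is the main theorem of \cite{RS}.
\item[(F2)] Let $Y$ be a Gaussian vector with $\Cov Y\preceq\alpha\Id$, and let $Y'$ be $Y$ plus independent Gaussian noise of covariance $\beta\Id$. If $Z\to Y'\to Y$, then $I(Z;Y)\le\frac{\alpha}{\alpha+\beta}I(Z;Y')$. After diagonalizing $\Cov Y$, this is the decay of entropy under the Ornstein--Uhlenbeck semigroup given by the logarithmic Sobolev inequality \cite{Gro}.
\item[(F3)] A reversible Markov chain on a countable set with conductance $\phi$ has spectral gap at least $c\phi^2$ \cite{LS}.
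\item[(F4)] If $Z$ ranges over a set of size at most $e^{N^2}$, then a negligible change in total variation of the law of $(Z,X)$ changes $I(Z;X)$ by a negligible amount. To see this, couple the two laws and condition on the event that they agree.
\end{enumerate}

Let $D_{\omega,y}$ be the law on $\Z$ proportional to $\exp(-(j-y)^2/2\omega^2)$. By Poisson summation, its mean is $y+\negl$, and $D_{\omega,y}(j)$ is $1+\negl$ times the density of $\mathcal N(y,\omega^2)$ at $j$. The same holds with $\omega/\sqrt2$ in place of $\omega$. For $m\in V$, let $\pi_m$ be the law on $\Lambda$ given by
$$
\pi_m(u)\ \propto\ \exp\Big(-\frac{\|u-m\|_2^2}{8p\omega^2}\Big).
$$

\begin{definition}\label{def:good}
A set $B\subseteq G$ is \emph{good} if
\begin{enumerate}[(i)]
\item $P\Z^B=\Lambda$;
\item $\frac p2\|v\|_2^2\le\|\one_Bv\|_2^2\le2p\|v\|_2^2$ for all $v\in V$;
\item every sublattice $J$ of $K_B^*$ has $\det J\ge4^{-\rank J}$.
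\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:partition}
The cube $G$ can be partitioned into $1/p$ good sets.
\end{proposition}

The proof is in Appendix \ref{sec:app}.

\subsection{One-bit steps between discrete Gaussians}

A step of size $0$ or $1$ can shift the center of a discrete Gaussian by a fractional amount. In doing so it destroys a definite fraction of the information that the variable carries.

\begin{lemma}\label{lem:step}
Let $y\in\R$ and $\beta\in[1/d,1-1/d]$. Let $(X,X')$ be the quantile coupling of $D_{\omega,y}$ and $D_{\omega,y+\beta}$. Then $X'-X\in\{0,1\}$, and every discrete $Z$ with $Z\to X\to X'$ satisfies
$$
I(Z;X')\le(1-cd^{-12})\,I(Z;X)+\negl .
$$
\end{lemma}

\begin{proof}
Let $F_y$ be the distribution function of $D:=D_{\omega,y}$. Then
$$
\frac{\partial}{\partial y}\log\frac{1-F_y(j)}{F_y(j)}=\frac{\E[X\mid X>j]-\E[X\mid X\le j]}{\omega^2}\ge d^{-4}.
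$$
Thus $F_y(j-1)=F_{y+1}(j)\le F_{y+\beta}(j)\le F_y(j)$, which gives $X'-X\in\{0,1\}$. Moreover, moving $y$ by at least $1/d$ changes the odds above by a factor of at least $\exp(d^{-5})$. Hence both
\begin{align*}
\alpha_j&:=\Prob(X=j,\,X'=j+1)=F_y(j)-F_{y+\beta}(j),\\
\alpha_j'&:=\Prob(X=j+1,\,X'=j+1)=F_{y+\beta-1}(j)-F_y(j)
\end{align*}
are at least $cd^{-5}\min(F_y(j),1-F_y(j))$.

Consider the reversible chain that samples $X'$ given $X$ and then resamples $X$ given $X'$. Its flow across the edge $\{j,j+1\}$ is $\alpha_j\alpha_j'/(\alpha_j+\alpha_j')$. A set of integers that omits a fixed median of $D$ is covered by at most two half-lines, each of mass at most $1/2$ and each ending at a boundary edge of the set. So the conductance is at least $cd^{-5}$, and (F3) gives
\begin{equation}\label{eq:gap}
\E\Var(g(X)\mid X')\gtrsim d^{-10}\Var g(X)\quad\text{for all }g\in L^2(D).
\end{equation}

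Put $g_z(j):=\Prob(X=j\mid Z=z)/D(j)$, and write $\E_z$ for the average over $z$ with the law of $Z$. The functional $\Ent g=\E g\log g-\E g\log\E g$ satisfies $\Ent g\ge\Var\sqrt g$. Applying this conditionally on $X'$ and then using \eqref{eq:gap},
\begin{equation}\label{eq:loss}
I(Z;X)-I(Z;X')=\E_z\E\Ent(g_z(X)\mid X')\gtrsim d^{-10}\,\E_z\Var\sqrt{g_z(X)} .
\end{equation}
In the other direction, $t\log t-t+1\lesssim(1+\log_+t)(\sqrt t-1)^2$ and $g_z(j)\le1/D(j)$, so
$$
I(Z;X)\lesssim\sum_jD(j)\log\frac e{D(j)}\ \E_z\big(\sqrt{g_z(j)}-1\big)^2 .
$$
The last factor is at most $\E_zg_z(j)+1=2$, and $\sum_j\sqrt{D(j)}\lesssim\omega$. The terms with $D(j)<e^{-d^2}$ therefore have a negligible sum. For the other terms we use $\E(\sqrt{g_z}-1)^2\le2\Var\sqrt{g_z}$, which holds since $\E g_z=1$. This yields $I(Z;X)\lesssim d^2\,\E_z\Var\sqrt{g_z(X)}+\negl$, and \eqref{eq:loss} finishes the proof.
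\end{proof}

\subsection{Sweeping over a good set}

Fix a good set $B$, a center $m\in V$, and $b\in[1/d,1-1/d]^G$. Let $\Sigma$ be the operator $P\one_B$ on $V$, so that $\frac p2\Id\preceq\Sigma\preceq2p\Id$. The map $R:=\one_B\Sigma^{-1}$ from $V$ to $\R^B$ satisfies $PR=\Id$ and $\|R\|^2\le2/p$.

A \emph{sweep} is the following triple $(Y,X,X')$. The vector $Y$ is the image under $R$ of a Gaussian vector in $V$ with mean $m$ and covariance $\omega^2(4p\Id-\Sigma)$. In particular, $\Cov Y\preceq8\omega^2\Id$. Given $Y$, the pairs $(X_k,X_k')$ for $k\in B$ are independent quantile couplings of $D_{\omega,Y_k}$ and $D_{\omega,Y_k+b_k}$.

\begin{lemma}\label{lem:sweep}
A sweep has the following properties.
\begin{enumerate}[(a)]
\item We have $X'-X\in\{0,1\}^B$. For each $g\in\R^G$, the inequality
\begin{equation}\label{eq:test}
|\<g,X'-X-\one_Bb\>|\le d\,\|\one_Bg\|_2
\end{equation}
fails with negligible probability.
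\item The laws of $PX$ and $PX'$ are $\approx\pi_m$ and $\approx\pi_{m+P\one_Bb}$, respectively.
\item If $Z$ ranges over a set of size at most $e^{N^2}$ and is generated from $PX$ by a Markov kernel, then
$$
I(Z;PX')\le(1-cd^{-12})\,I(Z;PX)+\negl .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $Y$, the differences $X_k'-X_k\in\{0,1\}$ are independent with means $b_k+\negl$. Apply Hoeffding's inequality.

(b) Averaging over $Y$, we see that $\Prob(X=w)$ is $1+\negl$ times the Gaussian density on $\R^B$ with mean $Rm$ and covariance $\Gamma=\Cov Y+\omega^2\Id$, evaluated at $w$. The image of this Gaussian under $P$ has mean $m$ and covariance $4p\omega^2\Id$. Its conditional law on each fiber of $P$ is Gaussian, with covariance at least $\omega^2\Id$ on $\spn K_B$.

By (i), the integer points in the fiber over $u\in\Lambda$ form a nonempty coset of $K_B$. By Poisson summation, the sum of the conditional density over this coset is $(1+\theta)/\det K_B$, where
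$$
|\theta|\le\sum_{z\in K_B^*\setminus\{0\}}e^{-2\pi^2\omega^2\|z\|_2^2}\le2^{-cd^2}.
$$
For the last inequality, apply (F1) to $4K_B^*$, as (iii) permits, and use $\sum x_i^\lambda\le(\sum x_i)^\lambda$ with $\lambda=\pi\omega^2/8t^2\gtrsim d^2$. This proves the claim for $PX$. For $PX'$, replace $Rm$ by $Rm+\one_Bb$.

(c) Let $\epsilon=cd^{-12}$ be as in Lemma \ref{lem:step}. Order $B$ and condition throughout on a value of $Y$. Independence of the pairs, Lemma \ref{lem:step} and data processing give
\begin{align*}
I(Z;X')=\sum_kI(Z,X'_{<k};X_k')&\le(1-\epsilon)\sum_kI(Z,X'_{<k};X_k)+\negl\\
&\le(1-\epsilon)\sum_kI(Z,X_{<k};X_k)+\negl=(1-\epsilon)I(Z;X)+\negl .
\end{align*}
Now average over $Y$. Since $I(Z;Y)+I(Z;X\mid Y)=I(Z;PX)$, we obtain
$$
I(Z;PX')\le I(Z;Y)+I(Z;X'\mid Y)\le\epsilon I(Z;Y)+(1-\epsilon)I(Z;PX)+\negl .
$$

It remains to show that $I(Z;Y)\le\frac{16}{17}I(Z;PX)+\negl$. Let $Y'$ be $Y$ plus independent Gaussian noise of covariance $\frac12\omega^2\Id$ on $\R^B$. Draw $\tilde X_k$ independently from $D_{\omega/\sqrt2,Y_k'}$, and generate $\tilde Z$ from $P\tilde X$ by the given kernel. By (F2) and data processing,
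$$
I(\tilde Z;Y)\le\tfrac{16}{17}I(\tilde Z;Y')\le\tfrac{16}{17}I(\tilde Z;P\tilde X).
$$
The laws of $(Y,\tilde X,\tilde Z)$ and $(Y,X,Z)$ agree up to a factor $1+\negl$, so (F4) transfers this inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C}(a)}

\begin{proof}
Let $\tau=d^{14}$, and let $B_1,\dots,B_{2\tau}$ be a partition into good sets. Put $m_0=0$ and $m_t=m_{t-1}+P\one_{B_t}b$. Draw $u_0$ from $\pi_0$. For $t=1,\dots,\tau$, sample a sweep over $B_t$ with center $m_{t-1}$, conditioned on $PX=u_{t-1}$, and set $u_t=PX'$ and $\xi_t=X'-X$. Then
$$
u_\tau-u_0=P(\xi_1+\dots+\xi_\tau),\qquad\xi_t\in\{0,1\}^{B_t}.
$$
By Lemma \ref{lem:sweep}(b) and induction, the law of $u_t$ is $\approx\pi_{m_t}$, and the triple sampled at each step has the law of an unconditioned sweep up to a factor $1+\negl$. The errors stay negligible because there are only polynomially many steps.

Let $Z=u_0$ if $u_0\in P(\Z^G\cap[-N,N]^G)$, and let $Z$ be an extra symbol otherwise. Then $Z$ has at most $e^{N^2}$ values. Lemma \ref{lem:sweep}(b) with $m=0$ shows that $Z\ne u_0$ has negligible probability. At step $t$, the variable $Z$ is conditionally independent of the sampled triple given $u_{t-1}$. So Lemma \ref{lem:sweep}(c) and (F4) apply at every step, and
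$$
I(Z;u_\tau)\le(1-cd^{-12})^\tau N^2+\negl=\negl .
$$
By Pinsker's inequality, the law of $(u_0,u_\tau)$ is within $o(1)$ of $\pi_0\otimes\pi_{m}$ in total variation, where $m:=m_\tau$.

Let $\calA$ be the set of all $P(\xi_1+\dots+\xi_\tau)$ such that each $\xi_t\in\{0,1\}^{B_t}$ satisfies \eqref{eq:test}, in place of $X'-X$, for all $N$ given vectors $g$. With Lemma \ref{lem:sweep}(a), we have shown that
$$
\Prob(v-u\in\calA)=1-o(1)\quad\text{when }(u,v)\text{ has law }\pi_0\otimes\pi_m .
$$
The same argument for $B_{\tau+1},\dots,B_{2\tau}$ gives a set $\calA'$ with this property for the center $Pb-m$.

Since $b$ is $r$-integral, $Pb\in\Lambda$. Consequently, if $(u,v)$ has law $\pi_0\otimes\pi_m$, then $(-u,Pb-v)$ has law $\pi_0\otimes\pi_{Pb-m}$. Some pair therefore satisfies both $v-u\in\calA$ and $Pb-v+u\in\calA'$. Adding, we obtain $\xi=\xi_1+\dots+\xi_{2\tau}\in\{0,1\}^G$ with $P\xi=Pb$. Finally, \eqref{eq:test} and Cauchy--Schwarz give $|\<g,\xi-b\>|\le d\sqrt{2\tau}\,\|g\|_2\le2d^8\|g\|_2$.
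\end{proof}

\section{Unavoidable error}\label{sec:lower}

Two obstructions limit the accuracy. The moments of a Boolean vector are integers, and there are only $2^N$ such vectors. We measure both in the weaker norm of \eqref{eq:norm}, through
$$
\calE_d'(\rho,\mu):=\sup_{\|a\|_\infty\le\mu}\ \min_{\sigma\in\{\pm1\}^G}\|a-\sigma\|_{(\rho)}\ \le\ \calE_d(\rho,\mu).
$$
We pass freely between $(a,\sigma)$ and $(b,\xi)=(\frac{1+a}2,\frac{1+\sigma}2)$. Recall that a ball of radius $t\sqrt n$ in $\R^n$ has volume at most $(5t)^n$.

\subsection{The arithmetic obstruction}

\begin{proposition}\label{prop:arith}
Fix $\rho<1/2$ and $\mu>0$. For large $d$, we have $\calE_d'(\rho,\mu)\gtrsim d^{-1/2}(\rho^2+\frac14)^{d/2}$.
\end{proposition}

\begin{proof}
Let $j$ maximize $\binom dj(2\rho)^{2j}$. The maximum is at least $(1+4\rho^2)^d/(d+1)$, and $j/d\to4\rho^2/(1+4\rho^2)<1/2$. Put $n=M_j$ and
$$
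b=\frac12+\sum_{|S|\le j}t_S\psi_S,\qquad t\text{ uniform in }[-\tfrac12,\tfrac12]^n .
$$
By Hoeffding's inequality, $\|b-\frac12\|_\infty\le2\sqrt d\,2^{j-d/2}\le\mu/2$ with probability at least $1/2$.

By \eqref{eq:tri}, the moments of $b$ of degree at most $j$ are a unitriangular affine function of $t$. The $t\in\R^n$ for which they are integers thus form a translate $L$ of a lattice that has the unit cube as a fundamental domain. Hence $\dist(t,L)\le\sqrt n/20$ with probability at most $1/4$. Choose $t$ such that $\|b-\frac12\|_\infty\le\mu/2$ and $\dist(t,L)>\sqrt n/20$. For $\xi\in\{0,1\}^G$, the projection of $\xi-\frac12$ onto $V_j$ is $\sum t_S'\psi_S$ with $t'\in L$. Since $2\rho<1$,
$$
\|b-\xi\|_{(\rho)}^2\ge\frac{(2\rho)^{2j}}{N^2}\|t-t'\|_2^2\gtrsim\frac{(2\rho)^{2j}}{N^2}\binom dj\gtrsim\frac{(\rho^2+\frac14)^d}{d}.
$$
\end{proof}

\subsection{The counting obstruction}

\begin{proposition}\label{prop:count}
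Let $a_0\in\R^G$ and $\alpha>0$, and let $\calS\subset\R^G$ be finite. Suppose that every $a$ with $\|a-a_0\|_\infty\le\alpha$ lies within $\epsilon$ of $\calS$ in the norm $\|\cdot\|_{(\rho)}$. Then for $0\le j\le d$,
$$
\epsilon\gtrsim\alpha\,d^{-1/2}\rho^j\,|\calS|^{-1/M_j}.
$$
\end{proposition}

\begin{proof}
Put $n=M_j$ and $t=\alpha/(2\sqrt{dn})$. Let $a=a_0+\sum_{|S|\le j}c_S\chi_S$, with $(c_S)$ uniform in $[-t,t]^n$. By Hoeffding's inequality, $\|a-a_0\|_\infty\le\alpha$ with probability at least $1/2$. So half of $[-t,t]^n$ is covered by $|\calS|$ Euclidean balls of radius $\epsilon\rho^{-j}$. Comparing volumes gives $|\calS|\,(5\epsilon\rho^{-j}/\sqrt n)^n\ge\frac12(2t)^n$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:A}}

\begin{proof}
\underline{Upper bounds}. Let $\|a\|_\infty\le\mu$ and $r=\lfloor d/2-5h\rfloor$. Proposition \ref{prop:round} provides an $r$-integral vector $b=(1+a)/2+v$. Since $\|v\|_\infty\to0$, its entries lie in $[1/d,1-1/d]$. Apply Theorem \ref{thm:C}(a) with the vectors $g_k=T_\rho(\Id-P)e_k$, which satisfy $\|g_k\|_2\le\rho^r$. Because $P(\xi-b)=0$, the $k$-th entry of $T_\rho(\xi-b)$ is $\<g_k,\xi-b\>$. For $\sigma=2\xi-1$, it follows that
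$$
\|T_\rho(a-\sigma)\|_\infty\le2\|T_\rho v\|_\infty+4d^8\rho^r .
$$
If $\rho\ge1/2$, this is at most $\rho^{d/2-6h}$ for large $d$. If $\rho<1/2$, then $\rho<\rho^2+\frac14$, so the second term is exponentially smaller than our bound for the first.

\underline{Lower bounds}. For $\rho<1/2$, use Proposition \ref{prop:arith}. For $\rho\ge1/2$, use Proposition \ref{prop:count} with $\calS=\{\pm1\}^G$, $a_0=0$, $\alpha=\mu$ and $j=\lfloor d/2-h/4\rfloor$. By the Berry--Esseen theorem, $M_j/N\gtrsim d^{-1/8}/\sqrt{\log d}$, so $N/M_j\le d^{1/4}$. Hence $\calE_d'(\rho,\mu)\gtrsim\mu d^{-1/2}2^{-d^{1/4}}\rho^{d/2-h/4}$, and for large $d$,
\begin{equation}\label{eq:lower}
\calE_d'(\rho,\mu)\ge\rho^{d/2-h/5}.
\end{equation}
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}

\begin{proof}
Put $\beta=(1+\rho)/2$.

\underline{Upper bound}. By \cite{BDGL}, for unit vectors $v_k$ and any $a\in[-1,1]^G$, there is a random $\sigma\in\{\pm1\}^G$ such that $\sum_k(\sigma_k-a_k)v_k$ is subgaussian with an absolute constant. The matrix $T_\rho$ is positive definite with diagonal entries $\beta^d$, so $v_k=\beta^{-d/2}T_\rho^{1/2}e_k$ is a unit vector. The $l$-th entry of $T_\rho(\sigma-a)$ equals $\beta^d\<v_l,\sum_k(\sigma_k-a_k)v_k\>$. A union bound over $l\in G$ gives the result.

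\underline{Lower bound}. Put $\epsilon=\calE_d'(\rho,1)/2$, so that each $b\in[0,1]^G$ lies within $\epsilon$ of some $\xi\in\{0,1\}^G$. Choose $j$ with $\binom dj\rho^j\ge(1+\rho)^d/(d+1)$, and put $\alpha=M_j/(dN)$. Then $\alpha\rho^j\gtrsim d^{-2}\beta^d$, so we may assume that $\epsilon\le\alpha$. If $b\in[0,2\alpha]^G$, its approximant satisfies $\hat\xi(\emptyset)\le3\alpha$ and so has at most $3M_j/d$ ones. There are at most $(N+1)^{3M_j/d}\le64^{M_j}$ such vectors. Proposition \ref{prop:count}, with $a_0$ the constant $\alpha$, gives $\epsilon\gtrsim\alpha d^{-1/2}\rho^j\gtrsim d^{-5/2}\beta^d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C}(b)}

\begin{proof}
Suppose that no such $b$ exists, and take $\rho=\mu=1/2$. For $\|a\|_\infty\le1/2$, Proposition \ref{prop:round} gives an $r$-integral $b=(1+a)/2+v\in[1/8,7/8]^G$. By assumption, $P\xi=Pb$ for some $\xi\in\{0,1\}^G$, and Parseval's identity gives $\|\xi-b\|_{(1/2)}\le2^{-r}$. Hence $\calE_d'(\frac12,\frac12)\lesssim\sqrt d\,2^{-d/2+h/8}$, which contradicts \eqref{eq:lower}.
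\end{proof}

\section{Final Remarks}\label{sec:final}

\subsection{Mean square error on the whole cube}

The functions $\prod_{\ell\in S}(1-2x_\ell)$ are orthogonal on $[0,1]^d$, with squared norms $3^{-|S|}$. Thus $\|f_a\|_{L^2([0,1]^d)}=\|a\|_{(1/\sqrt3)}$. Our lower bounds were proved for $\calE_d'$, so they also settle the problem in $L^2$, with no part of the cube removed. The worst-case error is $3^{-d/4}e^{\Theta(h)}$ for each $\mu<1$. For $\mu=1$ it is $(\frac12+\frac1{2\sqrt3})^d$, up to powers of $d$.

\subsection{Beyond order one?}

By \cite{GL}, each $f_\sigma$ is computed exactly by a strict $\{\pm1\}$-quantized quadratic network, so such networks attain our upper bounds. Our lower bounds concern only the Bernstein representation.

We have not determined the base for a fixed order $n\ge2$. The appendix uses a transitive group of symmetries, whereas for $n\ge2$ the corner and interior indices play different roles. We also do not know whether the signs in Theorem \ref{thm:A} can be found in time polynomial in $N$.

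\appendix
\section{Lattice constructions}\label{sec:app}

Here we prove Proposition \ref{prop:partition}. The main task is to verify (iii) for a random set. We confine any possible obstruction to a space of functions with no large entries, and we use the symmetries of the cube to show that such a space contains none.

\subsection{Bounded lattices and spread subspaces}

For a sublattice $J\subseteq L$, let $L/J$ be the projection of $L$ orthogonally to $J$. Its dual is $L^*\cap J^\perp$. If $J$ is primitive, meaning that $J=L\cap\spn J$, then $\det L=\det J\det(L/J)$. For a rational subspace $W\subseteq\R^B$, the lattices $W\cap\Z^B$ and $W^\perp\cap\Z^B$ have the same determinant, which is at least $1$.

Let $\Pi_B$ be the orthogonal projection of $\R^G$ onto $\R^B\cap V^\perp$, and let $\Pi=\Pi_G$. Then
$$
K_B^*=\Pi_B\Z^B,\qquad\|\Pi_Bf\|_2=\min_{v\in V}\|\one_B(f-v)\|_2,\qquad\det(\one_BV\cap\Z^B)\le N^{M/2}.
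$$
The last bound is Hadamard's inequality for a basis of $\one_BV$ consisting of restricted characters.

Put $\Phi_t(J):=\log\det J-\rank J\cdot\log t$. On the sublattices of a given lattice, this function attains its minimum and is submodular \cite{Gra}:
\begin{equation}\label{eq:sub}
\Phi_t(J\cap J')+\Phi_t(J+J')\le\Phi_t(J)+\Phi_t(J').
\end{equation}
We call $L$ \emph{$t$-bounded} if $\Phi_t(L)\le\Phi_t(J)$ for all sublattices $J\subseteq L$. In that case $\det L\le t^{\rank L}$, and $L$ is $t'$-bounded for all $t'\ge t$.

\begin{lemma}\label{lem:bounded}
\begin{enumerate}[(a)]
\item $L$ is $t$-bounded if and only if $\det J\ge t^{-\rank J}$ for all $J\subseteq L^*$.
\item If $L$ is $t$-bounded, a linear map $A$ has norm at most $\alpha$ on $\spn L$, and $AL$ is discrete, then $AL$ is $\alpha t$-bounded.
\item A finite sum of $t$-bounded sublattices of a lattice is $t$-bounded.
\item If $J\subseteq L$ and $L/J$ are $t$-bounded, then so is $L$.
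\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it suffices to consider primitive sublattices. These correspond under $J\mapsto L^*\cap J^\perp$, and $\det(L^*\cap J^\perp)=\det J/\det L$. Part (b) follows from (a), since the adjoint of $A$ embeds $(AL)^*$ in $L^*$ with norm at most $\alpha$.

If $J$ is $t$-bounded, then \eqref{eq:sub} gives $\Phi_t(J')\ge\Phi_t(J'+J)$ for every $J'$. Iterating this proves (c). It also shows that $L\cap\spn J$ is $t$-bounded, so in (d) we may take $J$ primitive. Then for $J'\subseteq L$,
$$
\Phi_t(J')\ge\Phi_t(J)+\Phi_t((J'+J)/J)\ge\Phi_t(J)+\Phi_t(L/J)=\Phi_t(L).
$$
\end{proof}

A subspace $W\subseteq\R^G$ is \emph{spread} if $\|f\|_\infty^2\le d^{-30}\|f\|_2^2$ for all $f\in W$. The space $V$ is spread, since the diagonal entries of $P$ equal $M/N$. A \emph{$q$-random} set contains each vertex independently with probability $q$. If $W$ is spread and $B$ is $q$-random with $q\ge d^{-15}$, then by the matrix Chernoff inequality \cite{Tro},
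\begin{equation}\label{eq:chernoff}
\tfrac q2\|f\|_2^2\le\|\one_Bf\|_2^2\le2q\|f\|_2^2\quad\text{for all }f\in W,
\end{equation}
except with probability at most $2N\exp(-d^{15}/8)$.

\subsection{Determinants of invariant lattices}

For a family $\calF$ of subsets of $\{1,\dots,d\}$, let $L_\calF$ be the lattice of integer vectors in $\spn\{\chi_S:S\in\calF\}$, and put $\delta(\calF):=\log_2\det L_\calF$. A \emph{level} consists of all sets of one size. Let $\calF^r:=\{S:|S|\le r\}$.

\begin{lemma}\label{lem:det}
If $\calF\supseteq\calF^r$ is a union of levels and $\big||S|-d/2\big|>3h$ for all $S\in\calF$, then
$$
\delta(\calF)\ge\delta(\calF^r)+h\,(|\calF|-M).
$$
\end{lemma}

\begin{proof}
We first derive a recursion for an arbitrary family $\calF$. Let $\calF_0=\{S\in\calF:1\notin S\}$ and $\calF_1=\{S\setminus\{1\}:1\in S\in\calF\}$. Split $f=(f_0,f_1)$ according to the first coordinate. The map $f\mapsto(f_0+f_1,f_0-f_1)$ multiplies lengths by $\sqrt2$, and it sends $L_\calF$ onto the kernel of $(u,v)\mapsto u+v\bmod2$ in $L_{\calF_0}\times L_{\calF_1}$. Each $L_{\calF_i}$ is primitive, so its reduction modulo $2$ has $2^{|\calF_i|}$ elements. The kernel thus has index at least $2^{\max(|\calF_0|,|\calF_1|)}$. For either choice of sign, we get
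$$
\delta(\calF)\ge\delta(\calF_0)+\delta(\calF_1)\pm\tfrac12(|\calF_0|-|\calF_1|),
$$
with equality for the plus sign if $\calF_1\subseteq\calF_0$.

Iterate down to dimension zero, where $\delta=0$. Associate with $S$ the walk $w_t=2|S\cap\{1,\dots,t\}|-t$. The resulting lower bound is a sum over $S\in\calF$, in which $S$ contributes $\sum_t\mp\frac12(w_t-w_{t-1})$. The sign at step $t$ may depend on $w_0,\dots,w_{t-1}$. If we always take the plus sign in the recursion, then $S$ contributes $-w_d/2=d/2-|S|$. For $\calF^r$ this gives equality. It also proves the lemma when all sets in $\calF$ have $w_d<0$.

Otherwise, call $S\in\calF$ high if $w_d>6h$ and low if $w_d<-6h$. Let $d-2j$ be the smallest value of $w_d$ among high sets, so that there are at least $\binom dj$ high sets. Use the plus sign until the walk first reaches $\beta:=\lceil d/2-j-2h\rceil>0$, and the minus sign afterwards. A set whose walk reaches $\beta$ now contributes $w_d/2-\beta$. Every high set does so, and contributes at least $2h-1$.

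A low set keeps its contribution $d/2-|S|>3h$ unless its walk reaches $\beta$, in which case it loses at most $d$. Reflection after the first visit to $\beta$ maps these exceptional walks injectively to walks ending above $2\beta+6h\ge d-2(j-h)$. Since $j/(d-j)\le1-6h/d$, the total loss is at most
$$
d\sum_{i<j-h}\binom di\le d^2\binom dj\Big(1-\frac{6h}d\Big)^h\le d^{-4}\binom dj .
$$
This is less than one unit per high set, and $2h-2\ge h$.
\end{proof}

From now on, $s:=2/\sqrt p$.

\begin{lemma}\label{lem:spread}
If $W\supseteq V$ is a rational spread subspace, then every sublattice $J\subseteq\Pi(W\cap\Z^G)$ has $\det J\ge s^{\rank J}$.
\end{lemma}

\begin{proof}
Suppose not. A minimizer of $\Phi_s$ is then a nonzero $s$-bounded lattice $L_0\subseteq\Pi(W\cap\Z^G)\subseteq W$. Let $L=\sum_\gamma\gamma L_0\subseteq\Pi\Z^G$, where $\gamma$ runs over the $2^dd!$ symmetries of the cube. By Lemma \ref{lem:bounded}(c), $L$ is $s$-bounded. The space $V'=V\oplus\spn L$ is invariant under these symmetries, so it is spanned by the characters in a union of levels $\calF\supsetneq\calF^r$. Since $L$ has finite index in $\Pi L_\calF$,
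\begin{equation}\label{eq:small}
\delta(\calF)\le\delta(\calF^r)+(|\calF|-M)\log_2s .
\end{equation}

We claim that $\calF$ is small. Put $q=1/(8s^2)=p/32$. By a union bound, there is a set $B$ that satisfies \eqref{eq:chernoff} for all the spaces $\gamma W$. They contain the constants, so $|B|\ge qN/2$. The map $\Pi_B$ has norm at most $\sqrt{2q}=1/(2s)$ on each $\gamma W$, and it sends $\Pi\Z^G$ into the lattice $K_B^*$. By Lemma \ref{lem:bounded}(b) and (c), $\Pi_BL$ is $\frac12$-bounded. This lattice has finite index in $\Pi_B(\one_BV'\cap\Z^B)$, and its rank is $n=\dim\one_BV'-\dim\one_BV$. Therefore
$$
1\le\det(\one_BV'\cap\Z^B)\le\det(\one_BV\cap\Z^B)\,2^{-n}\le N^{M/2}2^{-n}.
$$
It follows that $\dim\one_BV'\le M+Md/2\le Md$. On the other hand, the orthogonal projection $P'$ onto $V'$ has constant diagonal $|\calF|/N$, so
$$
\dim\one_BV'\ge\operatorname{tr}(\one_BP'\one_B)\ge q|\calF|/2 .
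$$
Thus $|\calF|\le2Md/q\le128Nd^{-35}$.

By Stirling's formula, $\binom di\ge Nd^{-19}$ whenever $|i-d/2|\le3h$. So $\calF$ contains none of these levels, and Lemma \ref{lem:det} applies. Since $h>\log_2s$, it contradicts \eqref{eq:small}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:partition}}

\begin{proof}
Assign the vertices independently and uniformly to $1/p$ parts. It suffices to show that a $p$-random set $B$ is good with probability $1-O(2^{-d})$. Property (ii) is \eqref{eq:chernoff} for $V$. For the other two, write $B=B'\cup B''$, where $B'$ and $B''$ are independent $p'$-random sets and $p/2\le p'\le p$.

\underline{A submodular potential}. For $A\subseteq G$ and $k\in G$, define
$$
\varphi(A):=|A|\log2+\min_{J\subseteq K_A}\Phi_2(J),\qquad\Delta_k(A):=\varphi(A\cup\{k\})-\varphi(A\setminus\{k\}).
$$
The function $\varphi$ is invariant under the symmetries of the cube, and it is submodular by \eqref{eq:sub}. We have $\varphi(\emptyset)=0$, and the choice $J=K_G$ shows that $\varphi(G)\le Md$.

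Let $J$ be a minimizer for $A\cup\{k\}$, and let $J'=J\cap\Z^{A\setminus\{k\}}$. If $J'=J$, then $\Delta_k(A)\ge\log2$. Otherwise $J=J'\oplus\Z(me_k-w)$ for some integer $m\ge1$ and some $w\in\Z^{A\setminus\{k\}}$. In this case,
\begin{equation}\label{eq:incr}
\varphi(A\setminus\{k\})\le|A\setminus\{k\}|\log2+\Phi_2(J')=\varphi(A\cup\{k\})-\tfrac12\log\big(m^2+\dist(w,\spn J')^2\big).
\end{equation}
In particular, $\varphi$ is nondecreasing.

\underline{All increments are small}. Submodularity implies that $\Delta_k(A)$ is nonincreasing in $A$ and that $\sum_{k\in A}\Delta_k(A)\le\varphi(A)\le Md$. Let $A$ be $(p'/d)$-random. The variable $\Delta_k(A)$ is independent of the event $k\in A$, and its law does not depend on $k$. Hence
$$
\E\Delta_k(A)\le\frac{Md^2}{p'N}\le4d^{-34},
$$
and $\Delta_k(A)$ exceeds $\epsilon:=16d^{-34}$ with probability at most $1/4$. We may couple $B'$ so that it contains $d$ independent copies of $A$. Then $\Prob(\Delta_k(B')>\epsilon)\le4^{-d}$. With probability at least $1-2^{-d}$, we therefore have $\Delta_k(B')\le\epsilon$ for every $k\in G$. Fix such a set $B'$.

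\underline{Property (i)}. For each $k\in G$, let $J_k$ and $J_k'$ be the lattices above for $A=B'$. Since $\epsilon<\log2$, we are in the case \eqref{eq:incr}, with $m=1$. That is,
\begin{equation}\label{eq:wk}
J_k=J_k'\oplus\Z(e_k-w_k),\qquad w_k\in\Z^{B'},\qquad\dist(w_k,\spn J_k')^2\le e^{2\epsilon}-1\le d^{-30}.
\end{equation}
Since $J_k\subseteq V^\perp$, we have $Pe_k=Pw_k$ for every $k$, which proves (i).

\underline{Property (iii)}. Each $J_k$ is $2$-bounded. By \eqref{eq:incr}, $\Phi_2(J_k')$ is within $\epsilon$ of the minimum of $\Phi_2$ over the sublattices of $K_{B'\setminus\{k\}}$. So $\Phi_4(J_k')-\Phi_4(J)\le\epsilon-\log2<0$ for every $J\subseteq J_k'$ of smaller rank, and $J_k'$ is $4$-bounded. By Lemma \ref{lem:bounded}(c), the lattice
$$
J_B:=\sum_{k\in G}J_k'+\sum_{k\in B}J_k\ \subseteq K_B
$$
is $4$-bounded. By parts (a) and (d) of that lemma, it remains to show that $K_B/J_B$ is $4$-bounded.

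Let $W$ be the space of all $f\in\R^G$ such that $f\perp J_k'$ and $f_k=\<f,w_k\>$ for every $k\in G$. It is rational, contains $V$, and is spread by \eqref{eq:wk}. A vector $f\in\R^B$ orthogonal to $J_B$ extends to an element of $W$ by setting $f_k=\<f,w_k\>$ for $k\notin B$, and this extension preserves integrality. Hence $\R^B\cap J_B^\perp=\one_BW$, and
$$
(K_B/J_B)^*=\Pi_B\Z^B\cap\one_BW=\Pi_B(\one_BW\cap\Z^B)=\Pi_B\Pi(W\cap\Z^G).
$$
The space $W$ depends only on $B'$, so \eqref{eq:chernoff} holds for $W$ and $B''$ except with negligible probability. In that event, every $f\in W\cap V^\perp$ satisfies
$$
\|\Pi_Bf\|_2=\min_{v\in V}\|\one_B(f-v)\|_2\ge\frac{\sqrt p}2\min_{v\in V}\|f-v\|_2=\frac{\|f\|_2}{s}.
$$
Together with Lemma \ref{lem:spread}, this shows that all sublattices of $(K_B/J_B)^*$ have determinant at least $1$. So $K_B/J_B$ is $1$-bounded, and hence $4$-bounded.
\end{proof}

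\end{document}
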